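\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{mainthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\kb}{\bar k}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{Relative volume of comparable pairs without memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $n\times n$ stochastic matrices that fix a positive Gibbs vector $q$ form a semigroup. Continuous-time Markov dynamics generate a smaller, memoryless one. What proportion, by volume, of the transitions allowed by the first is allowed by the second? If $\max q_i/\min q_i\le R$, we prove that it is at least $c(R)>0$ in every dimension. For uniform $q$, the case of majorization, it is also bounded away from $1$. Still for uniform $q$, every non-uniform initial state reaches without memory a fraction at least $c/\sqrt n$ of the volume of its permutohedron, and this order is attained. For arbitrary positive $q$, every allowed transition $y\to x$ can be performed without memory up to a total variation error $5\max(\|x\|_2,\|y\|_2)$. In particular, a degenerate $N$-level memory brings the error down to $5/\sqrt N$, independently of $n$ and $q$.
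\end{abstract}

\maketitle

\section{Introduction}

A finite system in contact with a heat bath is commonly modelled in one of two ways. The resource theory of thermodynamics allows every energy-preserving interaction, so that the bath may store information about the system and return it later~\cite{HO}. The theory of open systems uses a Markovian master equation, in which the bath has no memory. Each model orders the states by convertibility, and the second order is more restrictive than the first~\cite{LK}. This paper measures the gap between them in high dimension.

The states are the probability row vectors $x\in\Delta_{n-1}$, which give the populations of $n$ energy levels. Let $q_i=e^{-\beta E_i}>0$, and let $\mathcal S^q$ be the semigroup of stochastic matrices $M$ with $qM=q$. Let $\mathcal M^q\subset\mathcal S^q$ be the closed semigroup generated by the matrices $e^{tB}$, where $t\ge0$ and $B$ is the generator of a Markov chain with $qB=0$. We write
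\[
x\prec_q y\quad\text{if } x\in y\,\mathcal S^q,\qquad\qquad x\ll_q y\quad\text{if } x\in y\,\mathcal M^q .
\]
These relations are \textbf{thermomajorization} and \textbf{continuous thermomajorization}. For uniform $q$ (infinite temperature) we omit the subscript. Then $\prec$ is majorization, and $x\ll y$ means that $x$ can be obtained from $y$ by repeatedly moving two coordinates towards their mean. Permuting the coordinates is not allowed. The relation $\ll$ was studied by Zylka~\cite{Zy} and appears in plasma physics~\cite{HSF}. The theory for general $q$ is due to Lostaglio and Korzekwa~\cite{LK}.

Cunden, Czartowski, Gramegna and de Oliveira Junior~\cite{CCGO} proposed to study a semigroup of stochastic matrices through the probability that two random states are comparable, and through the maximal success probability of converting one into the other. They treated doubly stochastic and upper-triangular matrices. Their point of view suggests the following question: \emph{given that a transition is thermodynamically allowed, how likely is it that it can be performed without memory?}

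One might expect a very small probability. The relations $\prec_q$ and $\ll_q$ agree when the ratios $x_i/q_i$ and $y_i/q_i$ are in the same order~\cite{Pe,LK}, but at infinite temperature this accounts for only a fraction $1/n!$ of the comparable pairs. A memoryless process can exchange the order of two ratios only by making them equal, which is irreversible, and a random pair of states needs about $n^2/4$ such exchanges. The algorithm of~\cite{LK} decides $\ll_q$ in dimensions up to about $7$, and we know of no earlier volume estimate for large $n$ beyond $1/n!$.

\subsection{Random pairs}
It turns out that the absence of memory costs only a constant factor.

\begin{mainthm}\label{main1}
Let $X,Y$ be independent and uniform in $\Delta_{n-1}$. For every $R\ge1$ there is $c(R)>0$ such that, for all $n\ge2$ and all $q$ with $\max_i q_i\le R\min_i q_i$,
\begin{equation}\label{eq:main1}
P(X\ll_q Y)\ge c(R)\,P(X\prec_q Y).
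\end{equation}
For uniform $q$ there is an absolute constant $c>0$ such that, for all $n\geq2$,
\[
c\le P(X\ll Y\mid X\prec Y)\le 1-c .
\]
\end{mainthm}

The hypothesis on $q$ says that $\beta(E_{\max}-E_{\min})\le\log R$. We make no claim when $R$ grows with $n$. Since $P(X\prec Y)\to0$~\cite{CFFG,JKM}, the theorem compares two rare events. The proof does not require the rate of decay of either.

\subsection{Arbitrary initial states}
Write $\gamma(y,\prec)=\{x:x\prec y\}$ for the permutohedron of $y$, and $\gamma(y,\ll)=\{x:x\ll y\}$ for the part of it that is reachable without memory. Let $\vol$ denote volume in $\Delta_{n-1}$.

\begin{mainthm}\label{main2}
Let $q$ be uniform. There are absolute constants $c,C>0$ such that, for all $n\ge2$,
\[
\frac{c}{\sqrt n}\le\inf_y\frac{\vol\gamma(y,\ll)}{\vol\gamma(y,\prec)}\le\frac{C}{\sqrt n},
\]
where the infimum is over all non-uniform $y\in\Delta_{n-1}$.
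\end{mainthm}

The exponent arises as $\frac14+\frac14$. Each end of the ordered vector contributes the sharp constant in Hardy's inequality.

\subsection{Arbitrary energies and temperature}
If a small error is tolerated, no hypothesis on the positive vector $q$ is needed.

\begin{mainthm}\label{main3}
For all $n$, all positive $q$ and all states $x\prec_q y$, there is a state $x'\ll_q y$ with
\[
\tfrac12\|x-x'\|_1\le 5\max(\|x\|_2,\|y\|_2).
\]
Apart from the constant, this bound cannot be improved, even for uniform $q$.
\end{mainthm}

Thus memory gives a visible advantage only if one of the two states has small collision entropy. Kolmes and Fisch~\cite{KF} found a related qualitative effect: in a continuum limit, pairwise averaging releases as much energy as rearrangement. Closest to Theorem~\ref{main3} is the work of Czartowski, de Oliveira Junior and Korzekwa~\cite{COK}, who attach an $N$-level thermal memory to the system. At infinite temperature they approximate every allowed transition with error $n(n-1)/(2\sqrt{\pi N})+o(N^{-1/2})$. At finite temperature they prove convergence for certain transitions and conjecture it for all. With a different protocol, Theorem~\ref{main3} gives the error $5/\sqrt N$ for every transition, dimension and positive temperature (Corollary~\ref{cor:memory}). Son and Ng~\cite{SN} obtain exact conversions with thermal catalysts, but their Markovian operations include all energy-preserving unitaries, which are not available here.

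\subsection{Outline of the paper}
Section~\ref{sec:background} fixes notation and represents a sequence of thermalizations by a martingale. Section~\ref{sec:volume} states the estimates that make up Theorems~\ref{main1} and~\ref{main2}. Section~\ref{sec:approx} concerns approximate and probabilistic conversion. The proofs are in Section~\ref{sec:proofs}, except for an estimate on one particular permutohedron, which is in Appendix~\ref{app}.

\section{Background}\label{sec:background}

For $I\subset[n]=\{1,\dots,n\}$ we write $x(I)=\sum_{i\in I}x_i$. We put $Q=q([n])$ and $\kb=\min(k,n-k)$, and $|u|$ denotes the sum of the entries of a nonnegative vector $u$. A uniform $q$ is normalized to $(1,\dots,1)$.

\subsection{Lorenz curves and chambers}
A \textbf{list} is an ordering $\sigma=(\sigma_1,\dots,\sigma_n)$ of the labels in $[n]$. Its \textbf{prefixes} are the sets $A_k=\{\sigma_1,\dots,\sigma_k\}$, $0\le k\le n$. It is \textbf{adapted} to $x$ if $x_{\sigma_k}/q_{\sigma_k}$ is nonincreasing in $k$. The states to which $\sigma$ is adapted form the \textbf{chamber} $\Delta^\sigma$. Throughout, $\sigma$ is adapted to the target $x$ and $s_k=q(A_k)$. Likewise $\tau$ is adapted to the initial state $y$, and its prefixes have weights $t_k$.

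The \textbf{Lorenz curve} $L_x$ is the concave function on $[0,Q]$ that linearly interpolates the points $(s_k,x(A_k))$. It satisfies $x(I)\le L_x(q(I))$ for every $I$. It is classical~\cite{MOA,HO} that
\begin{equation}\label{eq:thermo}
x\prec_q y\iff L_x\le L_y\iff \sum_i(x_i-\rho q_i)_+\le\sum_i(y_i-\rho q_i)_+\ \text{ for all }\rho .
\end{equation}
Since $L_y$ is concave, it suffices to check $L_x\le L_y$ at the points $s_k$.

The \textbf{spacings} of $x$ are $d_j=x_{\sigma_j}/q_{\sigma_j}-x_{\sigma_{j+1}}/q_{\sigma_{j+1}}$, $1\le j<n$. They are the drops in the slope of $L_x$, so
\begin{equation}\label{eq:green}
\ell_x(s):=L_x(s)-\frac sQ=\sum_{j=1}^{n-1}G(s,s_j)\,d_j,\qquad G(s,t)=\min(s,t)-\frac{st}{Q}.
\end{equation}
Put $u_j=s_jd_j$. Then $|u|=1-Qx_{\sigma_n}/q_{\sigma_n}$, and $x\mapsto u$ is an affine bijection from $\Delta^\sigma$ onto $\{u\in\R_+^{n-1}:|u|\le1\}$. We denote by $v$ the corresponding coordinates of $y\in\Delta^\tau$.

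\subsection{Thermalizations}
To \textbf{thermalize} two labels $i,j$ is to redistribute their total mass in the proportion $q_i:q_j$. The corresponding matrix $M\in\mathcal S^q$ is idempotent, so $e^{t(M-\mathrm{Id})}=e^{-t}\mathrm{Id}+(1-e^{-t})M$. Hence full and partial thermalizations belong to $\mathcal M^q$. The next lemma is a form of the equal-order result of~\cite{Pe,LK}. Its hypothesis is weak upper-triangular majorization, in the sense of~\cite{CCGO}, along the list $\sigma$.

\begin{lem}\label{lem:transfer}
Let $\sigma$ be adapted to $w\in\R_+^n$, and let $z$ be a state with $z(A_k)\ge w(A_k)$ for all $k$. Then there is $z'\ll_q z$ with $z'\ge w$ componentwise.
\end{lem}

\begin{proof}
Relabel so that $\sigma$ is the identity. Let $j$ be the first index with $z_j<w_j$, if there is one. Some $i<j$ has $z_i>w_i$. Move the mass $\min(z_i-w_i,w_j-z_j)$ from $i$ to $j$. Afterwards $z_i/q_i\ge w_i/q_i\ge w_j/q_j\ge z_j/q_j$, so the move is a partial thermalization. It preserves the hypothesis and increases the number of coordinates where $z$ and $w$ agree. Repeat.
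\end{proof}

\subsection{Sorting and its dual}\label{sec:dual}
A \textbf{swap} thermalizes two neighbours in the current list and exchanges their places. The new list is adapted to the new state. A sequence of swaps leading from $\tau$ to $\sigma$ therefore takes $y\in\Delta^\tau$ to a state $z\in\Delta^\sigma$ with $z\ll_q y$. Such sequences are the basic tool of~\cite{LK,COK}. We analyse them backwards in time.

Suppose that a swap puts $i$ in front of $j$, and let $I$ be the set of labels preceding both. The only new prefix is $I\cup\{i\}$, and its mass after the swap is
\[
\frac{q_j}{q_i+q_j}\,(\text{mass of }I)+\frac{q_i}{q_i+q_j}\,(\text{mass of }I\cup\{i,j\}).
\]
The other prefixes keep their masses. Now start from the set $A_k$ and undo the swaps, beginning with the last. If the current set is the prefix $I\cup\{i\}$ created by the swap being undone, hold a \textbf{duel}: drop $i$ with probability $q_j/(q_i+q_j)$, and otherwise add $j$. In all other cases keep the set. (The same rule governs the gladiator game of~\cite{KLN}.) The outcome is a random prefix $T_k$ of $\tau$, whose law does not depend on $y$. The weight of the current set is a martingale, and with $S_k=q(T_k)$ we have
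\begin{equation}\label{eq:dual}
z(A_k)=E\,y(T_k)=E\,L_y(S_k),\qquad E\,S_k=s_k .
\end{equation}
Together with Lemma~\ref{lem:transfer}, this gives a sufficient condition: for $x\in\Delta^\sigma$ and $y\in\Delta^\tau$,
\begin{equation}\label{eq:criterion}
\ell_x(s_k)\le E\,\ell_y(S_k)\ \text{ for all }1\le k<n\quad\Longrightarrow\quad x\ll_q y .
\end{equation}

\section{Probability that generic states are comparable}\label{sec:volume}

The lower bound in Theorem~\ref{main1} holds for each pair of chambers, however far apart.

\begin{thm}\label{thm:pairs}
Let $\max_iq_i\le R\min_iq_i$ and $n\ge n_0(R)$. For all lists $\sigma,\tau$, and independent uniform points $X\in\Delta^\sigma$ and $Y\in\Delta^\tau$,
\[
P(X\ll_q Y)\ge c(R)\,P(X\prec_qY).
\]
\end{thm}

Averaging over the chambers gives~\eqref{eq:main1} for $n\ge n_0(R)$. For smaller $n$, two uniform states share a chamber with probability at least $1/n!$. Given this, the event $u\le v$ has a positive probability that depends only on $n$, and it implies $X\ll_qY$. The next statement completes Theorem~\ref{main1}.

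\begin{thm}\label{thm:gap}
There is $c>0$ such that $P(X\ll Y\mid X\prec Y)\le1-c$ for all $n\ge2$, where $X,Y$ are independent and uniform in $\Delta_{n-1}$.
\end{thm}

In particular, the decay law conjectured for $P(X\prec Y)$ in~\cite{CFFG} holds up to constants for $\prec$ if and only if it does for $\ll$.

Theorem~\ref{main2} also consists of two statements. The second identifies a worst initial state.

\begin{thm}\label{thm:lower}
There is $c>0$ such that $\vol\gamma(y,\ll)\ge c\,n^{-1/2}\vol\gamma(y,\prec)$ for all $n\geq2$ and all $y\in\Delta_{n-1}$.
\end{thm}

\begin{thm}\label{thm:upper}
There is $C$ such that, if $y_j-y_{j+1}=\varepsilon\,\bar j^{-1/2}$ for some $\varepsilon>0$ and all $1\le j<n$, then $\vol\gamma(y,\ll)\le C\,n^{-1/2}\vol\gamma(y,\prec)$.
\end{thm}

\begin{rem}
By Theorem~\ref{thm:lower}, $P(X\ll Y)\ge c\,n^{-1/2}P(X\prec Y)$ when $X$ is uniform and $Y$ is independent of $X$, whatever the law of $Y$.
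\end{rem}

\section{Approximate conversion and maximal success probability}\label{sec:approx}

The following is a precise form of Theorem~\ref{main3}; note that $\frac72\sqrt2<5$.

\begin{thm}\label{thm:approx}
\textup{(i)} Let $q$ be any positive vector and $x\prec_qy$. There is $x'\ll_qy$ with $\frac12\|x-x'\|_1\le\frac72(\|x\|_2^2+\|y\|_2^2)^{1/2}$.

\textup{(ii)} Let $q$ be uniform, and let $x,y$ be uniform on two disjoint sets of $k$ labels, so that $x\prec y$ and $\|x\|_2=\|y\|_2=k^{-1/2}$. Then $\|x-x'\|_1\ge c\,k^{-1/2}$ for every $x'\ll y$, with $c>0$ absolute.
\end{thm}

\begin{cor}\label{cor:memory}
Let $x\prec_qy$, and let a positive probability vector $\pi$ be the Gibbs state of a memory. There is a state $x'$ with
\[
x'\otimes\pi\ll_{q\otimes\pi}y\otimes\pi,\qquad \tfrac12\|x-x'\|_1\le5\|\pi\|_2 .
\]
For a degenerate $N$-level memory, $\|\pi\|_2=N^{-1/2}$.
\end{cor}

\begin{proof}
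Apply Theorem~\ref{main3} to $x\otimes\pi\prec_{q\otimes\pi}y\otimes\pi$, and then reset the memory to $\pi$. The reset is an idempotent element of $\mathcal S^{q\otimes\pi}$, so it lies in $\mathcal M^{q\otimes\pi}$. It fixes $x\otimes\pi$ and does not increase the $\ell^1$ distance.
\end{proof}

Let $\Pi_q(x,y)$ be the largest $p\in[0,1]$ such that $px+(1-p)z\prec_qy$ for some state $z$. Define $\Pi^{\mathcal M}_q(x,y)$ in the same way with $\ll_q$. For uniform $q$, it is shown in~\cite{CCGO} that $\Pi_q(X,Y)\to1$ in probability. By the next result, this remains true without memory.

\begin{prop}\label{prop:Pi}
Let $X,Y$ be independent and uniform in $\Delta_{n-1}$, and let $\max_iq_i\le R\min_iq_i$ with $R$ fixed. Then $\Pi_q(X,Y)-\Pi_q^{\mathcal M}(X,Y)\to0$ in probability as $n\to\infty$.
\end{prop}

\section{Proofs}\label{sec:proofs}

When $\max_iq_i\le R\min_iq_i$, we normalize so that $1\le q_i\le R$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $R$, and are absolute for uniform $q$.

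\subsection{Preparatory propositions}
The \textbf{two-sided sort} leads from $\tau$ to $\sigma$ in stages. By successive swaps it moves $\sigma_1$ up to the first place, then $\sigma_n$ down to the last place, then $\sigma_2$ up to the second place, then $\sigma_{n-1}$ down, and so on. Labels not yet placed keep their original relative order. Except in Section~\ref{sec:proofapprox}, the variables $S_k$ refer to this sort.

\begin{prop}\label{prop:sort}
Let $1\le q_i\le R$ and $1\le k<n$.
\begin{enumerate}
\item[(i)] $E\exp\bigl(c|S_k-s_k|/\sqrt{\kb}\bigr)\le C$.
\item[(ii)] If $n\ge n_0(R)$, then $Ef(S_k)\ge cf(s_k)$ for every concave $f\ge0$ on $[0,Q]$.
\item[(iii)] If $q$ is uniform and $\tau$ is the identity, then at least half of the lists $\sigma$ satisfy
\[
\Var S_k\le2\kb+C\kb^{3/2}n^{-1/2}+C\qquad\text{for all }k.
\]
\end{enumerate}
\end{prop}

\begin{proof}
(i) After the first $2\kb$ stages, no swap exchanges the places $k$ and $k+1$. So duels occur in at most $\kb$ upward and $\kb$ downward stages. When an upward stage is undone, the duels stop once the moving label is dropped. In a downward stage they stop once it is added. Each duel has this outcome with probability at least $1/(1+R)$. Hence, given the past, the change of weight in a stage is centred and has an exponential tail. It follows that $Ee^{\theta(S_k-s_k)}\le e^{C\kb\theta^2}$ for $|\theta|\le c$, which gives (i).

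(ii) By symmetry assume $s_k\le Q/2$. By (i), $ES_k^2\le Cs_k^2$, so $P(S_k\ge s_k/2)\ge c$ by the Paley--Zygmund inequality. Chebyshev's inequality gives $P(S_k>3Q/4)\le C/n$. On $[s_k/2,3Q/4]$, concavity gives $f\ge f(s_k)/4$.

(iii) Each duel now changes the size of the set by $\pm1$. So $\Var S_k$ is the expected number of duels, and each stage contributes at most $2$ given the past. Let $k\le n/2$, and consider one of the first $k$ downward stages, with moving label $i$. Before this stage, $i$ occupies a place numbered at least $i-k$. Undoing the stage thus causes no duel unless $i\le3k$ or the current set has more than $2k$ elements. The latter event has probability at most $4/k$ by Chebyshev's inequality. Therefore
\[
\Var S_k\le2k+2N_k+8,
\]
where $N_k$ counts the labels $i\le3k$ among the last $k$ entries of $\sigma$. For uniformly random $\sigma$ we have $EN_k\le3k^2/n$, so $P(N_k>Kk^{3/2}n^{-1/2})\le3K^{-1}(k/n)^{1/2}$. For a large absolute $K$, the sum of these bounds over the powers of two $k\le n$ is at most $1/4$. Since $N_k$ is nondecreasing, this controls all $k\le n/2$. The case $k>n/2$ is the same with the two ends exchanged.
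\end{proof}

The next proposition controls the coordinates of a uniform point in a polytope without any knowledge of its volume. In it and below, $|\Omega|$ is the Lebesgue measure of a set $\Omega$.

\begin{prop}\label{prop:rates}
Let $M$ be a real matrix for which the sets $\Omega(b)=\{w\ge0:Mw\le b\}$ are bounded. Suppose that $Mw<b^0$ for some $w\ge0$. Then $\log|\Omega(b)|$ has a supergradient $\mu\ge0$ at $b^0$. Put $h=M^{\mathsf T}\mu$. For every $b$,
\begin{equation}\label{eq:rates}
\int_{\Omega(b)}e^{\theta\cdot w}\,dw\le|\Omega(b^0)|\,e^{\mu\cdot(b-b^0)}\prod_{j:\,\theta_j>0}\Bigl(1-\frac{\theta_j}{h_j}\Bigr)^{-1},
\end{equation}
provided that each $\theta_j$ is zero or lies in $(0,h_j)$.
\end{prop}

We call $h_j$ the \textbf{rate} of $w_j$.

\begin{proof}
The function $\log|\Omega(b)|$ is nondecreasing and finite near $b^0$. It is concave by the Brunn--Minkowski inequality. So $\mu$ exists, and for $a\ge0$,
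\[
|\{w\in\Omega(b):w\ge a\}|=|\Omega(b-Ma)|\le|\Omega(b^0)|\,e^{\mu\cdot(b-b^0)-h\cdot a}.
\]
Integrate in $a$ against the product of the measures $\delta_0+\theta_je^{\theta_ja_j}da_j$ on $[0,\infty)$.
\end{proof}

The upper bounds rest on an inequality that every memoryless process obeys. Let $\xi_1,\xi_2,\dots$ be independent with $P(\xi_i=p)=2^{-p-1}$ for $p\ge0$. They have mean $1$ and variance $2$.

\begin{prop}\label{prop:obstruction}
Let $q$ be uniform, let $y$ be nonincreasing with spacings $d_j$, and let $x\ll y$ with $x\in\Delta^\sigma$. For $1\le k\le m<n$ put $r=|A_k\setminus[m]|$ and $S=k-r+\xi_1+\dots+\xi_r$. Then
\begin{equation}\label{eq:obstruction}
\ell_y(k)-\ell_x(k)\ge\sum_{j=1}^m\kappa_jd_j,\qquad
\kappa_j=\min(k,j)-E\min(S,j)=
\begin{cases}E(j-S)_+,&j\le k,\\ E(S-j)_+,&j\ge k.\end{cases}
\end{equation}
\end{prop}

\begin{proof}
The function $\tilde L(s)=y_{m+1}s+\sum_{j\le m}d_j\min(s,j)$ is concave on $[0,\infty)$. It equals $L_y$ on $[0,m]$, is affine on $[m,\infty)$, and dominates $L_y$. Put $\tilde\xi_i=1$ for $i\le m$ and $\tilde\xi_i=\xi_i$ for $i>m$, and define
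\[
U(I)=E\,\tilde L\Bigl(\sum_{i\in I}\tilde\xi_i\Bigr).
\]
For distinct $i,j\notin I$ we claim that
\begin{equation}\label{eq:super}
U(I)+U(I\cup\{i,j\})\le2\,U(I\cup\{i\}).
\end{equation}
By Jensen's inequality we may replace $\tilde\xi_j$ by $1$. If $i\le m$, the claim is then the concavity of $\tilde L$. If $i>m$, it becomes an equality, because the law of $\xi_i$ is the equal mixture of the laws of $0$ and $1+\xi_i$.

Call $z$ \emph{admissible} if $z(I)\le U(I)$ for all prefixes $I$ of some list adapted to $z$. The same then holds for every adapted list. Indeed, two adapted lists are connected by exchanges of neighbours with $z_i=z_j$. For these, $2z(I\cup\{i\})=z(I)+z(I\cup\{i,j\})$, and~\eqref{eq:super} applies. The admissible vectors form a closed set. It contains $y$, since $U([p])=\tilde L(p)$ for all $p$.

A finite product of matrices $e^{tB}$ moves $y$ along a continuous path with $z(t')\prec z(t)$ for $t'\ge t$. Suppose that $z(t)$ is admissible. For $t'>t$ close to $t$, a list adapted to $z(t')$ is also adapted to $z(t)$, and by majorization the masses of its prefixes have not increased. So $z(t')$ is admissible. By closedness the whole path is admissible, and so is every limit of endpoints of such paths. Thus $x(A_k)\le U(A_k)=E\tilde L(S)$, which is~\eqref{eq:obstruction}.
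\end{proof}

The proof uses neither positivity nor normalization. Applied to $-x$ and $-y$, it gives a \textbf{mirror form} of~\eqref{eq:obstruction}, in which places are counted from the other end. We also record that
\begin{equation}\label{eq:kappa}
\kappa_k\ge c\sqrt r,\qquad \sum_{j\ge1}\kappa_j=\tfrac12\Var S=r,\qquad\sum_{j\ge1}|j-k|\,\kappa_j\le E|S-k|^3\le Cr^{3/2}.
\end{equation}
The first and last bounds follow from $E(S-k)^2=2r$, $E(S-k)^4\le Cr^2$ and H\"older's inequality.

\subsection{Proof of Theorem~\ref{thm:pairs}}\label{sec:proofpairs}
We show that half of the comparable pairs nearly satisfy~\eqref{eq:criterion}, and that a homothety of ratio $1-C/n$ removes the defect.

\emph{Step 1: the rates.} Put $F(s,t)=G(s,t)/t=\min(s/t,1)-s/Q$, which is nonincreasing in $t$. Then $\ell_x=\sum_ju_jF(\cdot,s_j)$ and $\ell_y=\sum_jv_jF(\cdot,t_j)$. The comparable pairs form the polytope
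\[
\Omega=\bigl\{(u,v)\in\R_+^{2n-2}:\ |v|\le1,\ \ \ell_x(s_k)-\ell_y(s_k)\le0\text{ for }1\le k<n\bigr\}.
\]
The omitted constraint $|u|\le1$ follows by comparing the slopes of $\ell_x\le\ell_y$ at $Q$. Apply Proposition~\ref{prop:rates}. By scaling, the component of the supergradient that belongs to the constraint $|v|\le1$ is $2(n-1)$. Call the other components $\mu_k$, and put
\[
\psi(t)=\sum_k\mu_kF(s_k,t).
\]
The rate of $u_j$ is $\psi(s_j)$, and the rate of $v_j$ is $2(n-1)-\psi(t_j)$.

On $\Omega$ we have $\ell_x\le\ell_y\le F(\cdot,t_1)$. So for $a>0$ the point $((1+a)u,v)$ satisfies the constraints once the $k$-th is relaxed by $aF(s_k,t_1)$. Hence $(1+a)^{n-1}\le e^{a\psi(t_1)}$, and letting $a\to0$,
\begin{equation}\label{eq:psi1}
\psi(t_1)\ge n-1 .
\end{equation}
The function $\psi$ is continuous and nonincreasing, and $\psi(Q)=0$. Choose $s^*\in[t_1,Q)$ with $\psi(s^*)=n-1$. Then $u_j$ has rate at least $n-1$ if $s_j\le s^*$, and $v_j$ has rate at least $n-1$ if $t_j\ge s^*$. Since $t\psi(t)$ is concave and vanishes at $Q$,
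\begin{equation}\label{eq:harnack}
\frac{n-1}{\psi(s_j)}\le\Bigl(1+\frac{D}{s^*}\Bigr)\Bigl(1+\frac{D}{Q-s_j}\Bigr)\qquad\text{if }D:=s_j-s^*>0 .
\end{equation}

\emph{Step 2: local sums.} For $r\ge0$ let
\[
\Sigma_{k,r}=\sum_{|s_j-s_k|\le r}\psi(s_j)\,u_j+\sum_{|t_j-s_k|\le r,\ t_j\ge s^*}(n-1)\,v_j .
\]
There are at most $4r+2$ terms. By~\eqref{eq:rates}, the mean of $e^{\Sigma_{k,r}/2}$ over $\Omega$ is at most $2^{4r+2}$. So the proportion of $\Omega$ on which $\Sigma_{k,r}>K(r+\sqrt{\kb})$ is at most $2^{4r+2}e^{-K(r+\sqrt{\kb})/2}$. The sum of these bounds over all $k$ and all integers $r\geq 0$ tends to $0$ as $K\to\infty$, uniformly in $n$. Hence, on at least half of $\Omega$,
\begin{equation}\label{eq:good}
\Sigma_{k,r}\le C(r+\sqrt{\kb})\qquad\text{for all }k\text{ and all real }r\ge0 .
\end{equation}

\emph{Step 3: the defect.} We claim that~\eqref{eq:good} implies
\begin{equation}\label{eq:defect}
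\delta_k:=\ell_x(s_k)-E\ell_y(S_k)\le\frac{C\kb}{nk}\qquad\text{for all }k.
\end{equation}
Fix $k$, and write $s=s_k$, $S=S_k$ and $g=\ell_y(s)-\ell_x(s)\ge0$. Let $\rho_x\geq0$ be the right tangent of $\ell_x$ at $s$ minus $\ell_x$, and define $\rho_y$ in the same way. Since $ES=s$ and $\ell_x\le\ell_y$,
\begin{equation}\label{eq:two}
\delta_k\le E\rho_x(S),\qquad\delta_k=E\rho_y(S)-g .
\end{equation}
By Proposition~\ref{prop:sort}(i), there is $K_1=K_1(R)$ such that
\begin{equation}\label{eq:K1}
E\bigl[1+s-S;\ s-S>K_1\kb^{2/3}\bigr]\le1 .
\end{equation}

For $t\in[0,Q]$ put $r=|t-s|$ and $\omega(t)=1+r/\sqrt{\kb}$. Every $t'\ge1$ between $s$ and $t$ satisfies $1/t'\le4\omega(t)^2/k$: if $r\le k/2$ then $t'\ge k/2$, and otherwise $\omega(t)^2\ge k/4$. Also $\rho_y(t)\le r\sum v_j/t_j$, where the sum is over the $t_j$ between $s$ and $t$, endpoints included. So~\eqref{eq:good} gives
\begin{equation}\label{eq:rhoy}
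\rho_y(t)\le\frac{C\kb}{nk}\,\omega(t)^4\qquad\text{if }s,t\ge s^* .
\end{equation}
In the same way,
\begin{equation}\label{eq:rhox}
\rho_x(t)\le\frac{C\kb}{nk}\,\omega(t)^8\qquad\text{if }t\le s^*\text{ or }s\le s^*+K_1\kb^{2/3},
\end{equation}
provided that $(n-1)/\psi(s_j)\le C\omega(t)^4$ for the $s_j$ between $s$ and $t$. This is clear for $s_j\le s^*$. For $s_j>s^*$ we use~\eqref{eq:harnack}, where now $D\le r':=r+K_1\kb^{2/3}$. If $r'\le\kb/4$, then $s^*$ and $Q-s_j$ are at least $\kb/2$, and the bound is a constant. Otherwise $\kb\le C$ or $r\ge\kb/8$. In either case $1+r'\le C\omega(t)^2$, and the bound is at most $(1+r')^2\le C\omega(t)^4$.

Proposition~\ref{prop:sort}(i) gives $E\omega(S)^8\le C$. So if $s\le s^*+K_1\kb^{2/3}$, then~\eqref{eq:defect} follows from~\eqref{eq:two} and~\eqref{eq:rhox}. Suppose instead that $s>s^*+K_1\kb^{2/3}$. The function $\ell_y-\ell_x+\rho_y-\rho_x$ is affine and equals $g$ at $s$. It is nonnegative at $s+1$, because $\rho_x(s+1)=0$. Hence
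\[
\rho_y(t)\le\rho_x(t)+g\,(1+s-t)\qquad\text{for }t<s .
\]
Use this on the event $S<s^*$ in the second formula of~\eqref{eq:two}. By~\eqref{eq:K1} the terms containing $g$ have a nonpositive sum, so
\[
\delta_k\le E[\rho_y(S);\,S\ge s^*]+E[\rho_x(S);\,S<s^*].
\]
Now~\eqref{eq:rhoy} and~\eqref{eq:rhox} prove~\eqref{eq:defect}.

\emph{Step 4: the homothety.} We have $F(s_k,t_1)\ge(n-k)/(R^2n)\ge c\kb/k$. By~\eqref{eq:defect} and Proposition~\ref{prop:sort}(ii), it follows that $\delta_k\le\varepsilon\,EF(S_k,t_1)$ for all $k$, where $\varepsilon=C/n$. For large $n$ we have $\varepsilon\le1/2$. The map
\[
(u,v)\mapsto\bigl((1-\varepsilon)u,\ (1-\varepsilon)v+\varepsilon(1,0,\dots,0)\bigr)
\]
sends $\Delta^\sigma\times\Delta^\tau$ into itself. It replaces $\delta_k$ by $(1-\varepsilon)\delta_k-\varepsilon EF(S_k,t_1)$, which is nonpositive under~\eqref{eq:good}. By~\eqref{eq:criterion}, the pairs with $x\ll_qy$ therefore have measure at least $\frac12(1-\varepsilon)^{2n-2}|\Omega|\ge c|\Omega|$. \qed

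\subsection{Proof of Theorem~\ref{thm:gap}}
Complete $u$ and $v$ to probability $n$-vectors by adding a last coordinate. Since $q$ is uniform, $\sigma,\tau,u,v$ are independent and uniformly distributed. Relabel so that $\tau$ is the identity. Let $\Gamma$ be independent of these, with density proportional to $t^{2n-2}e^{-t}$ on $(0,\infty)$. The pair $(u',v')=(\Gamma u,\Gamma v)$ has density proportional to $e^{-|u'|}$ on the cone $\{u',v'\ge0:|u'|=|v'|\}$. In the variables $e_j=\min(u'_j,v'_j)$ and $v'-u'$ this density factorizes. So the $e_j$ are independent standard exponential variables, independent of $v'-u'$.

The quantity
\[
\zeta=\Gamma\min_{1\le k<n}\frac{\ell_Y(k)-\ell_X(k)}{1-k/n}
\]
is a function of $v'-u'$, and $X\prec Y$ means $\zeta\ge0$. Here $1-k/n=F(k,1)$. Tightening the constraints of $\Omega$ by $aF(k,1)$ and using~\eqref{eq:rates} and~\eqref{eq:psi1}, we get $P(\zeta/\Gamma\ge a\mid X\prec Y)\le e^{-a(n-1)}$ for $a\geq0$. Since $\Gamma$ is independent of $(X,Y)$ and $P(\Gamma\le4n)\ge\frac12$,
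\begin{equation}\label{eq:near}
P(\zeta\le\varepsilon\mid X\prec Y)\ge\tfrac12(1-e^{-\varepsilon/8})\qquad\text{for every }\varepsilon>0.
\end{equation}

Condition on $v'-u'$, and let $k$ attain the minimum in $\zeta$. The number $r=|A_k\setminus[k]|$ is at most $\kb$ and has mean $k(n-k)/n\ge\kb/2$. So $r\ge\kb/4$ with probability at least $\frac13$. Apply Proposition~\ref{prop:obstruction} with both of its indices equal to $\kb$, in the mirror form if $k>n/2$. Write $\kappa=\kappa_{\kb}\geq c\sqrt r$. Since $\kappa_{j}\ge\kappa-(\kb-j)$ for $j\le\kb$, at least $\kappa/2$ of the coefficients in~\eqref{eq:obstruction} are at least $\kappa/2$. The spacings of $Y$ that they multiply satisfy $\Gamma d_j=v_j'/j\ge e_j/(2k)$. A sum of $p$ independent standard exponential variables is at least $p/2$ with probability at least $\frac12$. So, on an event of conditional probability at least $\frac16$, the relation $X\ll Y$ forces
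\[
\Gamma\bigl(\ell_Y(k)-\ell_X(k)\bigr)\ge\frac{\kappa^2}{16k}\ge c_1\frac{\kb}{k}\ge c_1\Bigl(1-\frac kn\Bigr),
\]
that is, $\zeta\ge c_1$, with $c_1>0$ absolute. Take $\varepsilon=c_1/2$ in~\eqref{eq:near}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}
We may assume that $y$ is nonincreasing and non-uniform. We may also assume that $n$ is large, since the chamber of $y$ alone gives the ratio $1/n!$. Regard $G=(G(k,j))_{k,j=1}^{n-1}$ as a matrix. It is the inverse of the map $f\mapsto(2f_k-f_{k-1}-f_{k+1})_k$, where $f_0=f_n=0$. Put
\[
\Omega(b)=\{d\in\R_+^{n-1}:Gd\le b\}.
\]
In terms of the spacings $d$ of $x$, the part of $\gamma(y,\prec)$ in any chamber is $\Omega(\ell_y)$. Fix a list $\sigma$ as in Proposition~\ref{prop:sort}(iii), and put $b^0_k=E\ell_y(S_k)$. Then $0<b^0\le\ell_y$, by Proposition~\ref{prop:sort}(ii) and Jensen's inequality. By~\eqref{eq:criterion}, it suffices to prove that
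\begin{equation}\label{eq:goal}
|\Omega(\ell_y)|\le C\sqrt n\,|\Omega(b^0)| .
\end{equation}

\emph{Step 1: the loss matrix.} Let $\Lambda_{kj}=G(k,j)-EG(S_k,j)$. This equals $E(j-S_k)_+$ for $j\le k$ and $E(S_k-j)_+$ for $j\ge k$. Therefore
\begin{equation}\label{eq:Lambda}
0\le\Lambda_{kj}\le C\sqrt{\kb}\,e^{-c|j-k|/\sqrt{\kb}},\qquad\sum_j\Lambda_{kj}=\tfrac12\Var S_k .
\end{equation}
If $\ell_x\le\ell_y$, then $E\ell_x(S_k)\le b^0_k$. In other words,
\begin{equation}\label{eq:relax}
Gd\le b^0+\Lambda d\qquad\text{for }d\in\Omega(\ell_y).
\end{equation}

Apply Proposition~\ref{prop:rates} at $b^0$. By scaling, $\mu\ne0$, so $h=G\mu$ is positive. With $h_0=h_n=0$ it is concave, and hence $h_k/h_j\le\max\{k/j,(n-k)/(n-j)\}$. This bound is at most $1+|j-k|$ in general, and at most $1+2|j-k|/\kb$ if $|j-k|\le\kb/2$. Put $a_{kj}=\Lambda_{kj}h_k/h_j$ and $m_k=\sum_ja_{kj}$. From~\eqref{eq:Lambda} and the choice of $\sigma$,
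\begin{equation}\label{eq:mk}
a_{kj}\le C\sqrt{\kb},\qquad m_k\le\kb+C\kb^{3/2}n^{-1/2}+C\sqrt{\kb}.
\end{equation}
In particular $\sum_ja_{kj}^2\le C\kb^{3/2}$. Let $k_0$ be a large absolute constant. For $\kb\ge k_0$ we may take $\theta_j=\kb^{-3/4}h_k\Lambda_{kj}\le h_j/2$ in~\eqref{eq:rates}. The product there is then at most $C\exp(\kb^{-3/4}m_k)$. So, for all $b$ and all $t\ge0$,
\begin{equation}\label{eq:tail}
\bigl|\{d\in\Omega(b):h_k(\Lambda d)_k>m_k+t\kb^{7/8}\}\bigr|\le C|\Omega(b^0)|\,e^{\mu\cdot(b-b^0)-t\kb^{1/8}} .
\end{equation}

\emph{Step 2: Hardy's inequality.} For every real sequence $f$ with $f_0=f_n=0$,
\begin{equation}\label{eq:hardy}
\sum_{k=1}^{n-1}\frac{\mu_k}{h_k}f_k^2\le\sum_{k=0}^{n-1}(f_{k+1}-f_k)^2 .
\end{equation}
This is the standard ground state form of Hardy's inequality (see~\cite{KPP}). It follows from $\mu_k=2h_k-h_{k-1}-h_{k+1}$ and $f_k^2h_{k+1}/h_k+f_{k+1}^2h_k/h_{k+1}\ge2f_kf_{k+1}$. For $f_k=\kb^{1/2}$, the right side of~\eqref{eq:hardy} is at most $\frac12\log n+C$. For $f_k=\kb^{7/16}$ and for $f_k=\kb^{3/4}n^{-1/4}$, it is at most $C$. For integers $t\ge1$ put $b^t_k=b^0_k+(m_k+t\kb^{7/8})/h_k$. By~\eqref{eq:mk},
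\begin{equation}\label{eq:cost}
\mu\cdot(b^t-b^0)\le\tfrac12\log n+C_1t,
\end{equation}
where $C_1\ge1$ does not depend on $k_0$. We require that $k_0^{1/8}\ge4C_1$.

\emph{Step 3: the ends.} Put $\varepsilon_j=\max_{\kb<k_0}\Lambda_{kj}/G(k,j)$. Proposition~\ref{prop:sort}(ii) gives $\varepsilon_j\le1-c$. Since $G(k,j)\ge1/(2+2|j-k|)$, the bound~\eqref{eq:Lambda} gives $\sum_j\varepsilon_j\le C$. Let $\Omega^*$ be the image of $\Omega(\ell_y)$ under $d_j\mapsto(1-\varepsilon_j)d_j$. Then $\Omega^*\subset\Omega(\ell_y)$ and $|\Omega^*|\ge c|\Omega(\ell_y)|$. By~\eqref{eq:relax}, every $d\in\Omega^*$ satisfies $(Gd)_k\le b^0_k$ for $\kb<k_0$.

For $d\in\Omega^*$, let $t\ge1$ be the least integer such that $h_k(\Lambda d)_k\le m_k+t\kb^{7/8}$ whenever $\kb\ge k_0$. Then $d\in\Omega(b^t)$ by~\eqref{eq:relax}. If $t\ge2$, one of these inequalities fails for $t-1$. So~\eqref{eq:rates}, \eqref{eq:tail} and~\eqref{eq:cost} give
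\[
|\Omega^*|\le\sqrt n\,|\Omega(b^0)|\Bigl(e^{C_1}+C\sum_{t\ge2}\sum_{p\ge k_0}e^{C_1t-(t-1)p^{1/8}}\Bigr)\le C\sqrt n\,|\Omega(b^0)| .
\]
This proves~\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Keep the notation $\Omega(b)$, and let $n$ be large. A dilation about the uniform vector does not change the ratio of volumes, so we compute with the spacings $d_j=\bar j^{-1/2}$ for $y$. Let $\mu$ and $h=G\mu$ now be given by Proposition~\ref{prop:rates} at $b^0=\ell_y$. Lemma~\ref{lem:h} in the appendix shows that $h_j=h_{n-j}$ and that $h_j=\sqrt j\,(1+O(j^{-1/9}))$ for $j\le n/4$.

Since $h$ is concave, it follows that
\begin{equation}\label{eq:mutail}
\sum_{\kb\ge j}\mu_k=2(h_j-h_{j-1})\le\frac{2h_j}{j}\le\frac{C}{\sqrt j}\qquad(1\le j\le n/2).
\end{equation}
Let $f_k=\sqrt{\kb}$. The vector $G^{-1}f$ is nonnegative, and its $j$-th entry is at least $\frac14\bar j^{-3/2}$ for $\bar j\le n/4$. Hence $\mu\cdot f=h\cdot G^{-1}f\ge\frac12\log n-C$. By~\eqref{eq:mutail}, the terms with $\kb>n/4$ contribute at most $C$, so
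\begin{equation}\label{eq:mulog}
\sum_{\kb\le n/4}\mu_k\sqrt{\kb}\ge\tfrac12\log n-C .
\end{equation}

Let $x\ll y$ lie in $\Delta^\sigma$, and let $k\le n/4$. Apply Proposition~\ref{prop:obstruction} with $m=2k$. We have $d_j\ge k^{-1/2}(1-|j-k|/k)$ for $j\le2k$, and the right side is negative for $j>2k$. So by~\eqref{eq:kappa},
\[
\ell_y(k)-\ell_x(k)\ge\sqrt k-\frac{|A_k\cap[2k]|}{\sqrt k}-C .
\]
The mirror bound holds for $k\ge3n/4$. By~\eqref{eq:rates} with $\theta=0$, \eqref{eq:mutail} and~\eqref{eq:mulog},
\[
\frac{\vol(\gamma(y,\ll)\cap\Delta^\sigma)}{\vol(\gamma(y,\prec)\cap\Delta^\sigma)}\le\frac{C}{\sqrt n}\,e^{\Xi+\Xi'},\qquad
\Xi=\sum_{k\le n/4}\mu_k\frac{|A_k\cap[2k]|}{\sqrt k},
\]
where $\Xi'$ is the mirror quantity. It remains to bound the mean of $e^{\Xi+\Xi'}$ for uniformly random $\sigma$. As $\Xi$ and $\Xi'$ have the same law, it is enough to bound $Ee^{2\Xi}$.

The label $\sigma_i$ is counted in $\Xi$ only for $k\ge\max(i,\sigma_i/2)$. So~\eqref{eq:mutail} gives $\Xi\le C\sum_i1/\max(i,\sigma_i)$. Thus $e^{2\Xi}\le\prod_i(1+\alpha_{i\sigma_i})$, where $\alpha_{ij}=C/\max(i,j)$ and $\sum_{i,j}\alpha_{ij}\le Cn$. The probability that $\sigma$ has $p$ prescribed entries is at most $(n-p)!/n!\le(e/n)^p$. Expanding the product,
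\[
Ee^{2\Xi}\le\sum_{p\ge0}\Bigl(\frac en\Bigr)^p\frac{(Cn)^p}{p!}=e^{eC}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}\label{sec:proofapprox}
(i) Here we use the \textbf{one-sided sort}, whose $m$-th stage moves $\sigma_m$ up to the $m$-th place. Let $z\in\Delta^\sigma$ be its result. Put $\eta=(\|x\|_2^2+\|y\|_2^2)^{1/2}$ and $\lambda=1/(2\eta)$. Fix $k$, and write $A=A_k$ and $T=T_k$.

The dual process has two properties. First, while stage $m$ is undone, only $\sigma_m$ can be dropped, and only labels $\sigma_{m'}$ with $m'>m$ can be added. So each label is dropped at most once, and an added label is never dropped afterwards. If $I_-$ and $I_+$ are the sets of dropped and added labels, then $I_-\subset A$, and $T$ is the disjoint union of $A\setminus I_-$ and $I_+$. Second, in a duel between $i$ and $j$, the label $j$ is the first label of $\tau$ outside the current set, and it precedes $i$ in $\tau$. So the first label of $\tau$ outside the set never moves back, and all labels preceding $j$ in $\tau$ belong to $T$.

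Let $B$ be a nonempty prefix of $\tau$ with $\rho:=\min_{j\in B}y_j/q_j>0$. Put $\theta=\lambda\rho$, so that $\theta q_j\le\lambda y_j\le\frac12$ for $j\in B$. Start a process at $1$. Multiply it by $1+\theta q_i$ when $i$ is dropped, and by $1-\theta q_j$ when $j$ is added. Stop it just before the first duel with $j\notin B$. This is a positive martingale. On the event $T\subsetneq B$ it is never stopped, by the second property. By the first, its final value on that event is
\[
\frac{\prod_{i\in A}(1+\theta q_i)\prod_{j\in T}(1-\theta q_j)}{\prod_{i\in A\setminus I_-}(1-\theta^2q_i^2)}\ \ge\ \prod_{i\in A}(1+\theta q_i)\prod_{j\in B}(1-\theta q_j).
\]
Use $\theta q_i\ge\lambda\min(x_i,\rho q_i)$, and $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$. The logarithm of the right side is then at least
\[
\lambda\Bigl(\sum_{i\in A}\min(x_i,\rho q_i)-\rho q(B)\Bigr)-\lambda^2\eta^2 .
\]
By~\eqref{eq:thermo},
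\[
\sum_{i\in A}\min(x_i,\rho q_i)\ge x(A)-\sum_j(y_j-\rho q_j)_+=x(A)-y(B)+\rho q(B).
\]
Markov's inequality therefore gives
\[
P(T\subsetneq B)\le\exp\bigl(\tfrac14-\lambda(x(A)-y(B))\bigr).
\]
For $0\le t<x(A)$, take for $B$ the shortest prefix of $\tau$ with $y(B)\ge x(A)-t$. Then $\rho>0$ and $y(B)\le x(A)-t+\eta$, so
\[
P\bigl(x(A)-y(T)>t\bigr)\le\min\bigl\{1,\exp\bigl(\tfrac34-\lambda t\bigr)\bigr\}.
\]
Integrating in $t$ and using~\eqref{eq:dual}, we obtain $z(A_k)\ge x(A_k)-\varepsilon$ for all $k$, with $\varepsilon=\frac72\eta$.

We may assume that $\varepsilon<1$. Choose $\rho'$ so that the vector $w_i=\min(x_i,\rho'q_i)$ has total mass $1-\varepsilon$. The list $\sigma$ is adapted to $w$, and the labels with $w_i<x_i$ form a prefix $A_m$. For $k\ge m$ we have $w(A_k)=x(A_k)-\varepsilon\le z(A_k)$. For $k<m$, the concavity of $L_z$ gives $z(A_k)\ge z(A_m)s_k/s_m\ge w(A_k)$. Lemma~\ref{lem:transfer} now provides $x'\ll_qy$ with $x'\ge w$. Since also $x\ge w$, we have $\frac12\|x-x'\|_1\le\varepsilon$.

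(ii) Let $y$ be uniform on $[k]$, and put $\varepsilon=\frac12\|x-x'\|_1$. Let $A$ carry the $k$ largest entries of $x'$, and put $r=|A\setminus[k]|$. Then $1-\varepsilon\le x'(A)\le r/k+\varepsilon$. So either $\varepsilon\ge\frac14$ or $r\ge k/2$. In the second case, \eqref{eq:obstruction} with $m=k$ and~\eqref{eq:kappa} give $\varepsilon\ge1-x'(A)\ge\kappa_k/k\ge ck^{-1/2}$. \qed

\subsection{Proof of Proposition~\ref{prop:Pi}}
Condition on $\sigma$ and $\tau$, and let $z$ be the result of the two-sided sort. The vector $v$ is uniform in $\{v\ge0:|v|\le1\}$. For this polytope, all rates in Proposition~\ref{prop:rates} equal $n-1$. Fix $\varepsilon>0$. Repeat Step~2 of Section~\ref{sec:proofpairs} and the derivation of~\eqref{eq:rhoy}, for $v$ alone and with $s^*=0$. With probability at least $1-\varepsilon$ we get
\[
z(A_k)\ge L_Y(s_k)-C_\varepsilon/n\qquad\text{for all }k,
\]
where $C_\varepsilon$ depends only on $\varepsilon$ and $R$. For $k\geq1$ we have $L_Y(s_k)\ge\max_iY_i/R$ and $L_Y(s_k)\ge\Pi_q(X,Y)\,X(A_k)$. Lemma~\ref{lem:transfer}, applied to a multiple of $X$, gives
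\[
\Pi_q(X,Y)\ge\Pi_q^{\mathcal M}(X,Y)\ge\Bigl(1-\frac{RC_\varepsilon}{n\max_iY_i}\Bigr)\Pi_q(X,Y).
\]
Finally, $n\max_iY_i\to\infty$ in probability, because $Y$ is distributed as a vector of $n$ independent standard exponential variables divided by their sum. \qed

\appendix
\section{The permutohedron with square-root profile}\label{app}

\begin{lem}\label{lem:h}
Let $n$ be large and $d_j=\bar j^{-1/2}$. The function $\log|\Omega(b)|$ of Section~\ref{sec:prooflower} is differentiable at $b=Gd$. If $\mu$ is its gradient there and $h=G\mu$, then $h_j=h_{n-j}$ and
\[
h_j=\sqrt j\,\bigl(1+O(j^{-1/9})\bigr)\qquad(1\le j\le n/4),
\]
uniformly in $n$.
\end{lem}

\begin{proof}
For a positive vector $a$ of length $m-1$, put $W(a)=|\{w\ge0:Gw\le Ga\}|$, where $G$ is the matrix for dimension $m$. For the empty vector, $W=1$. The function $W$ is increasing. It is a constant multiple of the volume of the permutohedron with spacings $a$, and is therefore a polynomial~\cite{Po}. This gives differentiability. The symmetry of $h$ follows from that of $d$.

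We use three facts. Write $a_{<K}$ and $a_{>K}$ for the parts of $a$ before and after the index $K$. First,
\begin{equation}\label{eq:A1}
W(a)\ge W(a_{<K})\,a_K\,W(a_{>K}).
\end{equation}
To see this, let $y$ be nonincreasing with spacings $a$. Replace its first $K$ entries and its remaining entries by nonincreasing vectors that they respectively majorize. The result is majorized by $y$, and its $K$-th spacing is at least $a_K$. That spacing may be lowered to any value in $[0,a_K]$, because $G\ge0$.

Second,
\begin{equation}\label{eq:A2}
\mu_K\,G(K,K)\,W(d)=W(d_{<K})\,W(d_{>K}).
\end{equation}
Indeed, $\det G=1/n$, so in the coordinates $Gw$ the polytope has volume $W(d)/n$. The derivative of this volume in $b_K$ is the volume of the facet $(Gw)_K=b_K$. This facet is the product just described, of volume $W(d_{<K})W(d_{>K})/(K(n-K))$.

Third, the regular permutohedron has volume $m^{m-2}$ when one coordinate is omitted~\cite{Po}. So for $m-1$ equal spacings,
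\begin{equation}\label{eq:A3}
W(1,\dots,1)=m^{m-1}/m!\ge e^{m-1}m^{-3/2}.
\end{equation}

Let $K\le n$ be large, and let $J\subset[1,K-1]$ be an interval of integers. Put $\eta=K^{-1/4}$, and obtain $d'$ from $d$ by multiplying the entries in $J$ by $1\pm\eta$. The total variation of $\log d'_j$ on $[1,K-1]$ is $O(\log K)$. Cut $d'_{<K}$ at the multiples of $\lceil\sqrt K\rceil$ using~\eqref{eq:A1}, replace the entries of each block by their minimum, and apply~\eqref{eq:A3}. This gives
\[
\log W(d'_{<K})\ge K+\sum_{j<K}\log d'_j-C\sqrt K\log K .
\]
On the other hand, the sequence $(1/d_j)_{0<j<K}$, extended by zero at $0$ and $K$, is concave. It is thus a nonnegative combination of the rows of the matrix $G$ for dimension $K$. So the polytope defining $W(d_{<K})$ lies in the simplex $\{w\geq0:\sum_jw_j/d_j\le K-1\}$, and $\log W(d_{<K})\le K+\sum_{j<K}\log d_j$. Subtracting,
\begin{equation}\label{eq:A4}
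\log\frac{W(d'_{<K})}{W(d_{<K})}\ge\pm\eta|J|-C\sqrt K\log K .
\end{equation}

Call $K$ \emph{good} if $K=n$, or if $K\le n/2$ and $\mu_K\ge K^{-2}$. For good $K$, the concavity of $\log W$ together with~\eqref{eq:A1} and~\eqref{eq:A2} gives
\[
\pm\eta\sum_{j\in J}h_jd_j=h\cdot(d'-d)\ge\log\frac{W(d')}{W(d)}\ge\log\frac{W(d'_{<K})}{W(d_{<K})}-C\log K .
\]
Using~\eqref{eq:A4} with both signs, we get $\bigl|\sum_{j\in J}(h_jd_j-1)\bigr|\le CK^{3/4}\log K$. Being concave and symmetric, $h$ is nondecreasing on $[0,n/2]$. Taking intervals $J$ of length $\lceil K^{7/8}\rceil$ on either side of $j$, we conclude that
\begin{equation}\label{eq:A5}
h_j=\sqrt j\,\bigl(1+O(K^{-1/8}\log K)\bigr)\qquad(K/32\le j\le K/4).
\end{equation}

If $K$ is good and exceeds a large absolute constant $K_0$, then $[K/8,K/4]$ contains a good index. Otherwise $2h_k-h_{k-1}-h_{k+1}=\mu_k<k^{-2}$ on this interval, so $h$ would be within $O(1)$ of an affine function there, contrary to~\eqref{eq:A5}. Starting from $K=n$, we thus obtain good indices whose ranges in~\eqref{eq:A5} cover $[K_0,n/4]$. For $j<K_0$ the claim follows from $0\le h_j\le h_{K_0}\le C$.
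\end{proof}

\end{document}
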